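# Expansion rate fields determine the flow: Lagrangian error bounds for analytic surface flows and for generic flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a model that reproduces the finite-time expansion rates of an incompressible flow must also reproduce its trajectories. The general inequality proposed for this purpose by Branicki and Uda is false. We show that the principle behind it holds, for two large classes of flows, when the fields are matched for all release and arrival times in a window. First, every real-analytic, time-periodic, incompressible flow on a closed oriented surface with a hyperbolic periodic orbit is determined by its forward and backward finite-time Lyapunov exponent (FTLE) fields on an arbitrarily short window. The mean trajectory error of an incompressible model of bounded energy is at most a constant times a power of the discrepancy in these fields. Second, on tori of any dimension $d\ge2$ and for an open dense set of smooth incompressible flows, the maximal trajectory error is bounded linearly by the discrepancy in the Kullback–Leibler expansion fields. Generic flows are also determined by their forward FTLE fields alone. On tori, for Lipschitz drifts with additive noise, the error estimates bound the loss of information on path space.

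**Keywords:** Lagrangian uncertainty quantification, finite-time Lyapunov exponents, divergence rates, inverse problems, subanalytic geometry.

## 1. Introduction

Let $u$ be a divergence-free, time-dependent vector field with flow $\phi^u_{s,t}$, and let $v$ be a model of $u$. The transport generated by such fields is commonly summarised by scalar fields of expansion rates, above all the FTLE fields [15]. These have also been proposed as data for assimilation into ocean models [18]. An expansion rate records how strongly a neighbourhood of a particle is stretched, but not where the particle goes. It is therefore unclear whether tuning these fields improves Lagrangian (path-based) predictions.

Branicki and Uda [3, 4] introduced information-theoretic expansion rates and proposed such tuning as a general method. Their justification [3, §5.2] is the inequality
$$
\mathcal D_\varphi(\mu_t\|\nu_t)\le\big|\mathcal D_\varphi(\mu_t\|\mu_0)-\mathcal D_\varphi(\nu_t\|\nu_0)\big|,\qquad \mu_0=\nu_0, \tag{1.1}
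$$
where $\mu_t,\nu_t$ are the true and approximate laws and $\mathcal D_\varphi$ is a $\varphi$-divergence. This inequality is false. For $dX_t=\pm c\,dt+dW_t$ with a standard Gaussian initial law, the right side vanishes by reflection, while the Kullback–Leibler (KL) divergence on the left is $2|c|^2t^2/(1+t)$.

A correct statement has to account for three obstacles.

**(i)** One release time is never enough on a torus, since $\phi^u_{0,t}$ and $\phi^u_{0,t}+ct$ have the same derivative.

**(ii)** Some flows, such as parallel shears, are not determined even when all release times are used (§6).

**(iii)** The model is the output of a tuning procedure. It cannot be assumed generic, analytic, or close to $u$.

We prove bounds of the type (1.1) in which all non-degeneracy assumptions concern $u$ alone. For analytic time-periodic flows on surfaces, one hyperbolic periodic orbit is enough.

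Earlier work describes properties of the FTLE fields of a given flow. This includes their approximate advection [15], their differential constraints [17], the relation between forward and backward fields [9, 10], their short-time expansions [14], and examples in which they reveal little [5]. We use the identity of [9]. We know of no earlier uniqueness or stability theorem for recovering the flow from these fields.

The results are stated in Section 2, and Section 3 contains preliminaries. Section 4 treats surfaces, and Section 5 treats generic flows and information bounds. Section 6 gives examples and Section 7 concludes. Four lemmas are proved in the Appendix.

## 2. Main results

### 2.1. Problem setup and notation

Throughout, $M$ is a closed, connected, oriented, real-analytic Riemannian manifold of dimension $d\ge2$. We write $\mathbb T^d=\mathbb R^d/(2\pi\mathbb Z)^d$, $I=[0,T]$ with $T>0$, and $X=I\times M$.

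A *model* is a divergence-free field $v$ on $X$ that is continuous together with its first spatial derivatives. Its *expansion field* is
$$
e^v(s,t,x)=\|D\phi^v_{s,t}(x)\|_{\rm HS}^2,\qquad s,t\in I,\ x\in M.
$$
Both orders of $s$ and $t$ are allowed.

This is the small-cloud limit of the centred KL expansion field of [3, 4]. Indeed, in flat space let $\xi\sim N(0,\varepsilon^2{\rm Id})$ and $\xi'=\phi^v_{s,t}(x+\xi)-\phi^v_{s,t}(x)$. Volume preservation gives
$$
\mathcal D_{\rm KL}({\rm Law}\,\xi'\,\|\,{\rm Law}\,\xi)=\frac{\mathbb E|\xi'|^2-\mathbb E|\xi|^2}{2\varepsilon^2}\longrightarrow\frac{e^v(s,t,x)-d}{2}.
$$
If $d=2$ and $\sigma=|t-s|^{-1}\log\|D\phi^v_{s,t}\|$ is the FTLE, then $e^v=2\cosh(2|t-s|\sigma)$. On surfaces the two fields therefore carry the same information.

We define the *discrepancy* and the *Lagrangian error* by
$$
\Delta=\sup_{s,t,x}|e^u-e^v|,\qquad R(x)=\sup_{t\in I}\,{\rm dist}\big(\phi^u_{0,t}(x),\phi^v_{0,t}(x)\big).
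$$
Quantities without a superscript refer to $u$, and $\phi_t=\phi_{0,t}$.

### 2.2. Outline of main results

**Theorem 2.1 (Flows with a hyperbolic orbit).** *Let $d=2$, and let $u$ be real-analytic on $\mathbb R\times M$, divergence-free and periodic in time (possibly steady). Suppose that its period map has a hyperbolic periodic point. Then for every $T>0$ there are $C,\theta>0$ such that every model $v$ satisfies*
$$
\int_M R(x)\,dx\le C\big(1+\|v\|_{L^2(X)}\big)\,\Delta^\theta. \tag{2.1}
$$
*In particular, $u$ is the only model with the forward and backward FTLE fields of $u$ on $I$.*

By Katok's theorem [11], such a periodic point exists whenever the period map has positive topological entropy. Theorem 2.1 follows from a criterion that needs no periodicity.

**Theorem 2.2 (Criterion on a finite window).** *Let $d=2$, and let $u$ be divergence-free and real-analytic on a neighbourhood of $X$. Assume that*

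**(A)** *the functions $(s,x)\mapsto e(s,t,x)$, $t\in I$, span a space of dimension greater than $75$;*

**(B)** *$d_xe(s,t,x)\wedge d_xe(s,t',x)\ne0$ for some $s,t,t'\in I$ and $x\in M$.*

*Then (2.1) holds for every model, with $C,\theta>0$ independent of the model.*

Let $\mathcal V$ be the Fréchet space of smooth divergence-free fields on $I\times\mathbb T^d$.

**Theorem 2.3 (Linear bound for generic flows).** *For every $u$ in an open dense subset of $\mathcal V$ there is a constant $C$ such that every model $v$ satisfies*
$$
\sup_x R(x)\le C\Delta. \tag{2.2}
$$

**Theorem 2.4 (Other measures of expansion).** *Let $\Phi:SL_d(\mathbb R)\to\mathbb R$ be continuous, semialgebraic, and not constant on any non-empty open set. For $u$ in a residual subset of $\mathcal V$, the only model satisfying $\Phi(D\phi^v_{s,t})=\Phi(D\phi^u_{s,t})$ for all $s<t$ is $v=u$.*

The largest singular value is an admissible $\Phi$, so this covers forward FTLE fields in every dimension.

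**Corollary 2.5 (Information bound on path space).** *Let $M=\mathbb T^d$, and let $u$ and the model $v$ be bounded by $\Lambda$ and $\Lambda$-Lipschitz in $(t,x)$. For $\kappa>0$ let $\mathfrak P^u$ be the law on $C(I;\mathbb T^d)$ of $dX_t=u(t,X_t)\,dt+\sqrt{2\kappa}\,dW_t$. Define $\mathfrak P^v$ likewise, with the same initial density $\rho_0\le\Lambda$. Then*
$$
\mathcal D_{\rm KL}(\mathfrak P^u\|\mathfrak P^v)\le C(u,T,\Lambda)\,\kappa^{-1}\Delta^\theta,
$$
*with $\theta=1$ for $u$ as in Theorem 2.3, and with the exponent of (2.1) for $u$ as in Theorem 2.1 or 2.2.*

## 3. Preliminaries on stretching histories and definable sets

For $z=(s,x)\in X$, call $E_z=e(s,\cdot,x)\in C(I)$ the *history* of $z$, and $\ell(z)=\phi_{s,0}(x)$ its *label*. Let $g_0$ be the metric and $g_t=\phi_t^*g_0$ the Cauchy–Green tensor. In an orthonormal frame, $g_t(a)$ belongs to the space $S$ of symmetric matrices, which has dimension $N=d(d+1)/2$.

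The following rank constraint is analogous to the classical one for matrices of squared distances.

**Lemma 3.1 (Histories along a trajectory).** *We have*
$$
e(s,t,\phi_s(a))={\rm tr}\big(g_s(a)^{-1}g_t(a)\big). \tag{3.1}
$$
*The histories along a trajectory $Y_s=\phi_s(a)$ span a space of dimension at most $N$. If $d=2$, then also $e(s,t,Y_s)=e(t,s,Y_t)$. The same holds for any model, with its own trajectories and histories.*

*Proof.* Formula (3.1) follows from $D\phi_{s,t}(\phi_s(a))=D\phi_t(a)D\phi_s(a)^{-1}$. It expresses each history through the $N$ entries of $t\mapsto g_t(a)$. A $2\times2$ matrix of determinant one has the same trace as its inverse, which gives the symmetry. ∎

Embed $M$ analytically in a Euclidean space. *Definable* will mean globally subanalytic. We use the following standard facts; see [7] for (D1)–(D3) and [19] for (D4).

- **(D1)** Definable sets are closed under Boolean operations and projections. An analytic function restricted to a compact definable set is definable. Taking closures preserves dimension.
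- **(D2)** For any ordering of the coordinates, a definable set is a finite union of cylindrical analytic cells.
- **(D3)** A positive definable function of $\varepsilon\in(0,1)$ exceeds some fixed power $\varepsilon^k$ for all small $\varepsilon$.
- **(D4)** The $\varepsilon$-neighbourhood in $X$ of a definable set of positive codimension has volume $O(\varepsilon)$.

## 4. Bounds on Lagrangian error for analytic flows on surfaces

In §§4.1–4.2 we assume the hypotheses of Theorem 2.2.

### 4.1. Ghost trajectories

A curve $s\mapsto Y_s$, defined on a subinterval of $I$, is a *ghost* if the histories $E_{(s,Y_s)}$ span at most three dimensions and $e(s,t,Y_s)=e(t,s,Y_t)$. By Lemma 3.1, the trajectories of $u$ are ghosts, and so are those of any model with $\Delta=0$.

**Lemma 4.1 (Finite-dimensionality).** *Let $U,V$ be analytic vector fields on a connected analytic three-manifold, with $U,V,[U,V]$ everywhere independent. For analytic $\alpha_j,\beta_j$, the analytic solutions of*
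$$
U^3h=\sum_{j=0}^2\alpha_jU^jh,\qquad V^3h=\sum_{j=0}^2\beta_jV^jh \tag{4.1}
$$
*form a space of dimension at most $75$.*

*Proof.* See Appendix A; the proof is a computation in the Heisenberg algebra.

**Proposition 4.2 (No second foliation by ghosts).** *Let $U=\partial_s+u$. There is no analytic field $V=U+w$ on a non-empty open set $\Omega\subset X$, with $w$ tangent to $M$ and nowhere zero, whose integral curves are graphs of ghosts.*

*Proof.* Suppose that $V$ exists. We shrink $\Omega$ freely and distinguish two cases.

*Case 1: $U,V,[U,V]$ are independent at some point.* The elements $E,VE,V^2E,V^3E$ of $C(I)$ are dependent at each point of $\Omega$. Let $r\le3$ be minimal such that $E,\dots,V^rE$ are dependent everywhere. On a smaller open set the first $r$ of them are independent. Cramer's rule, applied at $r$ values of $t$, then expresses $V^rE$ through them with analytic coefficients.

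Differentiating along $V$ if $r<3$, and arguing in the same way for $U$, we obtain one system (4.1) that is solved by all the functions $(s,x)\mapsto e(s,t,x)$. Lemma 4.1 and analytic continuation contradict (A).

*Case 2: $[U,w]=\alpha w$ on $\Omega$ for some function $\alpha$.* If $wh=0$, then $Uh=Vh$ and $w(Uh)=0$. Hence $U^jh=V^jh$ for all $j$.

Expand $e(s,s+\tau,x)=\sum_nb_n(s,x)\tau^n$. The symmetry along integral curves of $V$ reads
$$
\sum_nb_n\tau^n=\sum_{n,j}\frac{(-1)^n}{j!}(V^jb_n)\,\tau^{n+j},
$$
and the same identity holds for $U$. Subtracting and taking the coefficient of $\tau^{m+1}$ gives
$$
\sum_{n=0}^{m}\frac{(-1)^n}{(m+1-n)!}\big(V^{m+1-n}-U^{m+1-n}\big)b_n=0.
$$
If $wb_n=0$ for all $n<m$, only the last term remains, and so $wb_m=0$. By induction and analyticity in $t$, the field $w$ annihilates $e(\cdot,t,\cdot)$ for every $t$. The wedge products in (B) thus vanish on $\Omega$, and hence everywhere. This contradicts (B). ∎

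### 4.2. Proof of Theorem 2.2

We first enclose every model trajectory in a member of a finite-dimensional family of sets.

*Step 1: the family.* Let $\mathbf z=(z_1,z_2,z_3)\in X^3$, with $z_i=(s_i,x_i)$, and let $\delta\ge0$. Define $\Gamma(\mathbf z,\delta)$ as the set of $z=(s,x)\in X$ for which
$$
\min_{c\in[-1,1]^3}\Big\|E_z-\sum_ic_iE_{z_i}\Big\|_\infty\le\delta,\qquad \max_i|E_z(s_i)-E_{z_i}(s)|\le\delta.
$$
Call $(\mathbf z,\delta)$ *admissible* if $\Gamma(\mathbf z,\delta)$ contains $z_1,z_2,z_3$ and meets every slice $\{s\}\times M$. These conditions are definable and closed. They persist when $\delta$ increases.

The graph of any model trajectory $Y$ lies in $\Gamma(\mathbf z,4\Delta)$ for some admissible $(\mathbf z,4\Delta)$. To see this, note that the functions $e^v(s,\cdot,Y_s)$ span at most three dimensions. Choose among them a basis of maximal absolute determinant. By Cramer's rule, all of them have coordinates in $[-1,1]$ in this basis. Take the corresponding points of the graph as the $z_i$, with repetitions if needed. The required inequalities follow from Lemma 3.1 and the definition of $\Delta$.

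*Step 2: the case $\delta=0$.* Let $(\mathbf z,0)$ be admissible. If $z=(s,x)$ and $z'=(s',x')$ lie in $\Gamma(\mathbf z,0)$, with coefficients $c$ and $c'$, then
$$
E_z(s')=\sum_ic_iE_{z_i}(s')=\sum_ic_iE_{z'}(s_i)=\sum_{i,j}c_ic_j'E_{z_j}(s_i).
$$
The matrix $E_{z_j}(s_i)$ is symmetric, so $E_z(s')=E_{z'}(s)$. Every curve whose graph lies in $\Gamma(\mathbf z,0)$ is therefore a ghost.

Moreover, $s=s'$ implies $E_z=E_{z'}$. Indeed, given $t$, choose $z''\in\Gamma(\mathbf z,0)$ at time $t$. Then $E_z(t)=E_{z''}(s)=E_{z'}(t)$.

Let $\Xi_0$ be the set of $(s,x)$ at which all the wedge products in (B) vanish. It is closed and definable, and has dimension at most two by (B). Outside $\Xi_0$ the map $x\mapsto E_{(s,x)}$ is locally injective. Hence each time slice of $\Gamma(\mathbf z,0)\setminus\Xi_0$ is discrete.

*Step 3: finitely many labels.* Apply (D2), with the order $(\mathbf z,s,x)$, to
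$$
\{(\mathbf z,s,x):(\mathbf z,0)\text{ is admissible},\ (s,x)\in\Gamma(\mathbf z,0)\setminus\Xi_0\}.
$$
Let $K$ be the number of cells. By discreteness, each cell is the graph of an analytic map $x=Y(\mathbf z,s)$. For fixed $\mathbf z$, the variable $s$ ranges over a point or an open interval, according to the cell. In the first case the cell contributes at most one label for each $\mathbf z$. The same holds in the second case if $\partial_sY\equiv u(s,Y)$.

In each remaining cell, $\partial_sY\ne u(s,Y)$ on a dense open set. We claim that the image of $(\mathbf z,s)\mapsto(s,Y)$ has dimension at most two. Otherwise, by Sard's theorem, this map has rank three on an open set, and so at a point where $\partial_sY\ne u$. Restricting $\mathbf z$ to a suitable analytic two-dimensional disc gives a local analytic diffeomorphism into $X$. The image of $\partial_s$ under it is a field excluded by Proposition 4.2. This proves the claim.

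Let $\Xi$ be the union of $\Xi_0$ and the closures of these images. Then $\dim\Xi\le2$, and $\ell(\Gamma(\mathbf z,0)\setminus\Xi)$ has at most $K$ elements whenever $(\mathbf z,0)$ is admissible.

*Step 4: small $\delta$.* Let $\Xi_\varepsilon$ be the open $\varepsilon$-neighbourhood of $\Xi$. We claim that for each $\varepsilon>0$ and all sufficiently small $\delta$,
$$
\ell\big(\Gamma(\mathbf z,\delta)\setminus\Xi_\varepsilon\big)\text{ is covered by $K$ balls of radius $\varepsilon$ whenever $(\mathbf z,\delta)$ is admissible.} \tag{4.2}
$$
Otherwise take counterexamples $(\mathbf z_n,\delta_n)\to(\mathbf z,0)$. The limit is admissible, and all limit points of the sets $\Gamma(\mathbf z_n,\delta_n)\setminus\Xi_\varepsilon$ lie in $\Gamma(\mathbf z,0)\setminus\Xi$. By compactness this contradicts Step 3.

The values $\delta\in(0,1]$ satisfying (4.2) form an initial interval. Its endpoint is a positive definable function of $\varepsilon$. By (D3), there is $k$ such that (4.2) holds whenever $\varepsilon$ is small and $\delta\le\varepsilon^k$.

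*Step 5: the estimate.* Let $\varepsilon$ be small and $4\Delta\le\varepsilon^k$. Fix $x$, and set
$$
Y_s=\phi^v_s(x),\qquad a(s)=\ell(s,Y_s),\qquad r(s)={\rm dist}(a(s),x).
$$
Since $U\ell=0$, we have $|r'|\le C|v-u|(s,Y_s)$ almost everywhere. The range of $r$ is $[0,\max r]$. By Step 1 and (4.2), the times with $(s,Y_s)\notin\Xi_\varepsilon$ contribute measure at most $2K\varepsilon$ to this range. Therefore
$$
R(x)\le C\max r\le C\varepsilon+C\int_I\big(\mathbf 1_{\Xi_\varepsilon}|v-u|\big)(s,Y_s)\,ds.
$$
Integrate in $x$. Since $\phi_s^v$ preserves area, (D4) and the Cauchy–Schwarz inequality give
$$
\int_MR\le C\varepsilon+C\varepsilon^{1/2}\|v-u\|_{L^2(X)}.
$$
For small $\Delta>0$ take $\varepsilon=(4\Delta)^{1/k}$, and for $\Delta=0$ let $\varepsilon\to0$. The remaining values of $\Delta$ are covered by $R\le{\rm diam}\,M$. This proves (2.1) with $\theta=1/(2k)$. ∎

### 4.3. Proof of Theorem 2.1

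Pass to a multiple of the period and rescale time. We may then assume that the period is one and that $f=\phi_{0,1}$ has a hyperbolic fixed point $p$ with eigenvalue $\lambda>1$. For $n\in\mathbb Z$ put $e_n=\|Df^n\|_{\rm HS}^2$. Then
$$
e(k,n,\cdot)=e_{n-k},\qquad e_n=e_{-n}\circ f^n. \tag{4.3}
$$

**Lemma 4.3 (Infinite rank).** *The functions $(k,x)\mapsto e(k,n,x)$ on $\mathbb Z\times M$, $n\in\mathbb Z$, span an infinite-dimensional space.*

*Proof.* See Appendix B; finite rank would force $f$ to be Anosov.

**Lemma 4.4 (Crossing contours).** *There are integers $n,n'$ with $de_n\wedge de_{n'}\not\equiv0$.*

*Proof.* See Appendix C; the proof examines the contour through $p$.

The function $e$ is analytic on $\mathbb R^2\times M$. If (A) failed on $I$, all $76\times76$ determinants $\det(e(s_i,t_j,x_i))$ would vanish for times in $I$, and hence for all real times. This contradicts Lemma 4.3. In the same way, failure of (B) contradicts Lemma 4.4. Thus Theorem 2.2 applies. ∎

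## 5. Bounds for generic flows and loss of information

### 5.1. The linear bound

Let $M=\mathbb T^d$ and $Q_s(a)=g_s(a)^{-1}$. Consider the following conditions, in which $i\le j$.

- **(H1)** For each $a$, the matrices $Q_s(a)$, $s\in I$, span $S$.
- **(H2)** For each $a$, the $N(d+1)$ functions of $t$ given by $(g_t)_{ij}(a)$ and $\partial_k(g_t)_{ij}(a)$ are linearly independent.
- **(H3)** For any distinct $a_0,\dots,a_N$, the $N(N+1)$ functions $t\mapsto(g_t)_{ij}(a_k)$ are linearly independent.

**Proposition 5.1.** *If $u\in\mathcal V$ satisfies (H1)–(H3), then (2.2) holds, with one constant, for all reference fields in a neighbourhood of $u$.*

*Proof.* Let $Y$ be a model trajectory, $a(s)=\ell(s,Y_s)$ and $D={\rm diam}\,a(I)$. It suffices to show that $D\le C\Delta$. By Lemma 3.1, the histories
$$
h_s={\rm tr}\big(Q(s)\,g_\cdot(a(s))\big),\qquad Q(s):=Q_s(a(s)),
$$
lie within $\Delta$ of a subspace $W\subset C(I)$ with $\dim W\le N$.

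*Large excursions.* Fix $D_0>0$ and suppose that $D\ge D_0$. By continuity there are $N+1$ labels $a(s_i)$ at mutual distances at least $D_0/N$. By (H3) and compactness,
$$
\Big\|\sum c_ih_{s_i}\Big\|_\infty\ge\delta_0\sum|c_i|\quad\text{for all }c,
$$
where $\delta_0>0$ depends only on $u$ and $D_0$. The approximants of the $h_{s_i}$ in $W$ are dependent, so $\Delta\ge\delta_0$.

*Small excursions.* Suppose that $D$ and $\Delta$ are small. Put $a_0=a(0)$, $\xi(s)=a(s)-a_0\in\mathbb R^d$ and $\eta=\Delta+D^2$. By compactness, the constants below are uniform in $a_0$.

By (H2), the map
$$
S^{1+d}\ni(P_0,\dots,P_d)\mapsto{\rm tr}(P_0\,g_\cdot(a_0))+\sum_k{\rm tr}(P_k\,\partial_kg_\cdot(a_0))\in C(I)
$$
has a bounded left inverse $\Pi$. Taylor expansion of $g$ shows that the vectors
$$
y(s)=\big(Q(s),\xi_1(s)Q(s),\dots,\xi_d(s)Q(s)\big)
$$
lie within $C\eta$ of $\Pi W$.

By (H1), choose $s_1,\dots,s_N$ such that the $Q(s_i)$ form a uniformly well-conditioned basis of $S$. Since $\dim\Pi W\le N$, the approximants of the $y(s_i)$ form a basis of $\Pi W$. Consequently, each element of $\Pi W$ has norm at most $C$ times that of its first component.

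Write $Q(s)=\sum c_iQ(s_i)$, with bounded $c_i$. The vector $y(s)-\sum c_iy(s_i)$ has first component zero and lies within $C\eta$ of $\Pi W$. It is therefore $O(\eta)$.

Define linear maps $L_k:S\to S$ by $L_kQ(s_i)=\xi_k(s_i)Q(s_i)$. We have shown that $L_kQ(s)=\xi_k(s)Q(s)+O(\eta)$. Since $\|L_k\|\le CD$ and $Q(s)=Q_s(a_0)+O(D)$, also
$$
L_kQ_s(a_0)=\xi_k(s)Q_s(a_0)+O(\eta). \tag{5.1}
$$
The seminorm $L\mapsto\sup_s{\rm dist}(LQ_s(a_0),\mathbb RQ_s(a_0))$ vanishes only on scalar maps. Indeed, if every $Q_s(a_0)$ is an eigenvector of $L$, its eigenvalue is continuous in $s$ and takes finitely many values. It is thus constant, and $L$ is scalar by (H1).

It follows from (5.1) that $L_k=\lambda_k{\rm Id}+O(\eta)$ for some $\lambda_k$. Hence $\xi_k(s)=\lambda_k+O(\eta)$ for all $s$, and
$$
D\le C(\Delta+D^2).
$$

Choose $D_0$ so small that this argument applies and $CD_0\le1/2$. For small $\Delta$ the first part gives $D<D_0$, and so $D\le2C\Delta$. Larger $\Delta$ are covered by the boundedness of $\mathbb T^d$.

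Finally, once $D_0$ is fixed, every bound used above is taken over a compact set of parameters and persists under small perturbations of $g$ in $C(I;C^2)$. This gives the uniformity near $u$. ∎

**Lemma 5.2 (Generic Cauchy–Green tensors).** *For $u$ in a residual subset of $\mathcal V$, condition (H1) holds and the fields $g_t$, $t\in I$, span a dense subspace of $C^1(\mathbb T^d;S)$.*

*Proof.* See Appendix D; it uses oscillating perturbations in the manner of Nash [12].

*Proof of Theorem 2.3.* A failure of (H2) or (H3) yields a non-zero continuous functional on $C^1(\mathbb T^d;S)$ that annihilates every $g_t$. So (H1)–(H3) hold on the dense set of Lemma 5.2. Take the union of the neighbourhoods given by Proposition 5.1. ∎

### 5.2. Proof of Theorem 2.4

We count dimensions, in the spirit of Takens [16]. Put $n=d^2-1$ and $K=n+1$, and fix $m>K(n+d)$. Fix rational times
$$
0<s_1<\dots<s_K<t_1<\dots<t_m<T.
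$$
Let $\Sigma\subset\mathbb R^{Km}$ be the closure of the set of arrays $(\Phi(B_jA_i^{-1}))_{ij}$ with $A_i,B_j\in SL_d$. It is semialgebraic, of dimension at most $n(K+m)$. The fibres of $\Phi$ have dimension at most $n-1$. Hence the closed semialgebraic set
$$
\Sigma'=\{(F_{ij})\in SL_d^{Km}:(\Phi(F_{ij}))\in\Sigma\}
$$
has codimension at least $Km-n(K+m)=m-nK>Kd$.

For a tuple $\mathbf a$ of $K$ distinct points, set $\Psi_u(\mathbf a)=(D\phi_{t_j}(a_i)D\phi_{s_i}(a_i)^{-1})_{ij}$. Let $\mathcal C$ be a compact set of such tuples. The condition $\Psi_u(\mathcal C)\cap\Sigma'=\emptyset$ is open in $u$. We show that it is dense.

Let $\psi$ be the flow of a divergence-free field that is supported near $a_i$, vanishes at $a_i$, and has a prescribed traceless derivative there. Replace $\phi_t$ by $\phi_t\circ\psi_{\eta\beta(t)}$, where $\beta$ is a narrow bump at $t_j$. This moves the $(i,j)$ entry of $\Psi_u(\mathbf a)$ in a prescribed direction and fixes the other entries.

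By compactness, finitely many such perturbations make $(\eta,\mathbf a)\mapsto\Psi$ a submersion near $\{0\}\times\mathcal C$, where $\eta$ is now a vector of parameters. The preimage of each stratum of $\Sigma'$ has codimension greater than $Kd$, so its projection to the $\eta$-space is null. This proves density.

Intersect over all rational times and a countable exhaustion by sets $\mathcal C$. This gives a residual set of fields $u$. Let $v$ have the same $\Phi$-fields as such a $u$, and let $a(s)$ be the label along a trajectory of $v$. The chain rule for $v$ gives $\Psi_u(a(s_1),\dots,a(s_K))\in\Sigma'$, so two of these labels coincide. Thus $a$ takes fewer than $K$ values at rational times in $(0,T)$. Being continuous, it is constant, and so $v=u$. ∎

### 5.3. Information bounds on path space

*Proof of Corollary 2.5.* Put $Y_s=\phi_s^v(x)$. Since the maps $\phi^u_{s,t}$ are uniformly Lipschitz,
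$$
{\rm dist}\big(\phi^u_{s,t}(Y_s),\phi^v_{s,t}(Y_s)\big)\le CR(x).
$$
Take $t=s\pm h\in I$ with $h\le h_0(T,\Lambda)$. Expanding both flows gives $h|u-v|(s,Y_s)\le C(R(x)+h^2)$. Optimising in $h$, and using $|u-v|\le2\Lambda$ when $R(x)>h_0^2$, we obtain
$$
|u-v|^2(s,Y_s)\le CR(x).
$$
Hence $\|u(s)-v(s)\|_{L^2}^2\le C\int R$. Since $u$ is divergence-free, the time marginals of $\mathfrak P^u$ have densities $\rho_s\le\Lambda$. By Girsanov's theorem,
$$
\mathcal D_{\rm KL}(\mathfrak P^u\|\mathfrak P^v)=\frac1{4\kappa}\int_I\int|u-v|^2\rho_s\,dx\,ds\le\frac C\kappa\int R.
$$
Now apply (2.1) or (2.2). ∎

## 6. Case study

The shears $(\pm\sin x_2,0)$ on $\mathbb T^2$ transport particles in opposite directions. Both have
$$
e(s,t,x)=2+(t-s)^2\cos^2x_2 .
$$
Conditions (A) and (B) fail for them. So the hyperbolicity assumption in Theorem 2.1 and the genericity assumption in Theorem 2.3 cannot simply be dropped.

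Consider instead the oscillating cellular flow with stream function $\sin(x_1+B\sin t)\sin x_2$. For $B=0$ the origin is a hyperbolic fixed point of the period map, and this fixed point persists for small $B$. Theorem 2.1 and Corollary 2.5 therefore apply on every window. Any sequence of models of bounded energy whose FTLE fields converge uniformly to the true ones has mean Lagrangian error tending to zero. The case $B=0$ is integrable, so chaos is not required.

## 7. Conclusions

Inequality (1.1) fails, but the tuning principle of [3] is valid for analytic time-periodic incompressible surface flows with a hyperbolic orbit, and for generic incompressible flows on tori. The release time has to vary as well as the arrival time. Trajectories can then be recognised by the linear relations among their stretching histories.

Two limitations remain. The constants, including $\theta$, depend on the reference flow and the window, and we do not compute them. Also, the expansion fields are those of deterministic flows, including in Corollary 2.5. We do not address whether fields averaged over the noise determine a stochastic flow.

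## Appendix. Further proofs

### A. Proof of Lemma 4.1

The algebra below is a special case of the finite-dimensionality of integrable highest-weight modules of $\mathfrak{sl}_3$. See [1] for related results on Lie groups.

First work in the enveloping algebra of the Heisenberg algebra, where $Z=[U,V]$ is central. Let $\mathfrak J$ be the left ideal generated by $U^3$ and $V^3$. With $P=VU$,
$$
V^3U^3=P(P-Z)(P-2Z),\qquad U^3V^3=(P+Z)(P+2Z)(P+3Z).
$$
These are coprime cubic forms in the commuting elements $P,Z$. Their Sylvester matrix is invertible, so they generate all forms of degree five. Thus $Z^5\in\mathfrak J$.

It follows that $U^aV^bZ^c\in\mathfrak J$ if $c\ge5$ or $b\ge3$. The same holds if $b\le2$ and $a\ge5$, since commuting the factors $U$ to the right leaves at least three of them in each term. This leaves $5\cdot3\cdot5=75$ monomials, which we call *basic*.

Return to the vector fields. Give $U,V,Z$ the weights $1,1,2$, and give functions weight zero. The fields $[U,Z]$ and $[V,Z]$ are combinations of $U,V,Z$, so they have weight at most two. Modulo terms of lower weight, monomials therefore multiply as in the Heisenberg algebra and commute with functions.

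The ideal $\mathfrak J$ is homogeneous. So a non-basic monomial of weight $k$ equals $AU^3+BV^3$ plus terms of lower weight, where $A$ and $B$ have weight $k-3$. On solutions of (4.1) it thus agrees with an operator of weight less than $k$. By induction, all derivatives of a solution at a point are fixed linear combinations of its $75$ basic derivatives there. Analyticity completes the proof. ∎

### B. Proof of Lemma 4.3

Suppose that the functions with indices $n_1,\dots,n_r$ span all the others. By (3.1), for each $n$ there are constants $c_j$ such that $G=g_n-\sum c_jg_{n_j}$ satisfies
$$
{\rm tr}({\rm adj}(g_k)G)=0\quad\text{on }M,\ \text{for all }k\in\mathbb Z.
$$
Taking $k=0$ gives ${\rm tr}\,G=0$. The adjugate is linear on $2\times2$ matrices, so also $2\det G={\rm tr}({\rm adj}(G)G)=0$. Since $G$ is symmetric, $G=0$. Hence the tensor fields $g_n$ span a finite-dimensional space $\mathcal E$.

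Pull-back by $f$ is an automorphism of $\mathcal E$. It preserves the closed pointed cone of positive semidefinite fields, and so does its inverse. This cone contains $g_0$ in its interior. Consequently
$$
\|(f^*)^{\pm n}\|\asymp\sup e_{\pm n}=\sup e_n\ge\lambda^{2n}\qquad(n\ge0),
$$
so $f^*$ and its inverse have the same spectral radius $\rho>1$.

A linear map preserving such a cone has an eigenvector in the cone for its spectral radius [2]. We thus obtain non-zero, analytic, positive semidefinite fields $q_\pm$ with
$$
f^*q_\pm=\rho^{\pm1}q_\pm.
$$
Area preservation gives $(\det q_\pm)\circ f=\rho^{\pm2}\det q_\pm$, and taking maxima shows that $\det q_\pm\equiv0$. The analytic function
$$
J=\det(q_++q_-)={\rm tr}({\rm adj}(q_+)q_-)\ge0
$$
is therefore $f$-invariant.

Suppose that $J\equiv0$. On the invariant set of full measure where both fields are non-zero, we then have $q_+=\gamma q_-$ with $\gamma>0$. But $\gamma\circ f=\rho^2\gamma$, which contradicts Poincaré recurrence.

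So $\{J>0\}$ is non-empty. On this set $q_++q_-$ is a metric. It is uniformly comparable to $g_0$ along each orbit, because $J$ is constant along orbits. In this metric $Df$ multiplies lengths on the invariant lines $\ker q_\mp$ by $\rho^{\pm1/2}$. The form $dJ$ is invariant and bounded, so it vanishes on both lines. By analyticity, $J$ is a positive constant, and $f$ is Anosov.

An Anosov diffeomorphism of a closed surface is topologically conjugate to a hyperbolic toral automorphism [8, 13]. This is impossible, since $f$ is isotopic to the identity. ∎

### C. Proof of Lemma 4.4

Suppose that $de_n\wedge de_{n'}\equiv0$ for all $n,n'$. If every $e_n$ were constant, then
$$
e(k,n,x)={\rm tr}(g_k(p)^{-1}g_n(p)),
$$
contrary to Lemma 4.3. By (4.3), there is $m>0$ such that both $e_m$ and $e_{-m}$ are non-constant.

A level set $\{y=c\}$ of a non-constant analytic function on $M$ is a finite graph of finite length, possibly with isolated vertices [6]. Near all but finitely many of its points, $y-c=\pm\zeta^k$ for an analytic coordinate $\zeta$. So if $dy\wedge dy'\equiv0$, then $d\zeta\wedge dy'=0$, and $y'$ is constant on each component of the level set.

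Consequently, the components of the level sets of $e_m$ and of $e_{-m}$ form the same partition of $M$. Every $e_n$ is constant on each member of this partition. By (4.3), $f^m$ permutes the members. The member $\mathcal G$ containing $p$ is therefore $f^m$-invariant.

If $\mathcal G=\{p\}$, then $p$ is a strict local extremum of $e_m$. It is an isolated critical point, because $e_m$ has finitely many critical values. The nearby members of the partition are thus nested circles around $p$. Since $f^m$ preserves the areas that they enclose, it maps each small one to itself. This gives arbitrarily small invariant neighbourhoods of $p$, contradicting hyperbolicity.

Otherwise $\mathcal G$ has length $L\in(0,\infty)$. Let $n$ be a positive multiple of $m$. At any $x\in\mathcal G$, formulas (3.1) and (4.3) give
$$
\det(g_n+g_{-n})=2+e_{2n}(f^{-n}x)=2+e_{2n}(p)\ge\lambda^{4n},
$$
$$
{\rm tr}(g_n+g_{-n})=e_n(p)+e_{-n}(p)\le C\lambda^{2n}.
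$$
Hence $|Df^n\tau|+|Df^{-n}\tau|\ge c\lambda^n$ for every unit vector $\tau$ at $x$. Integrate this over $\mathcal G$, with $\tau$ the unit tangent. Since $f^{\pm n}\mathcal G=\mathcal G$, we obtain $2L\ge c\lambda^nL$, which fails for large $n$. ∎

### D. Proof of Lemma 5.2

Condition (H1) is open. So is the condition that the span of the $g_t$ meets a given open ball of $C^1(\mathbb T^d;S)$. By separability it suffices to show that each of these conditions is dense.

*Step 1: second variations.* Fix $u$, an integer $r\ge1$, and smooth divergence-free fields $Y_1,\dots,Y_n$ with flows $\psi^j$. Choose $\beta_j\in C_c^\infty(0,\infty)$ with disjoint supports, each equal to $1$ on one interval and to $-1$ on another. For small $\tau>0$ and $\eta=\tau^{r+2}$, set
$$
\tilde\phi_t=\phi_t\circ\psi^1_{\eta\beta_1(t/\tau)}\circ\dots\circ\psi^n_{\eta\beta_n(t/\tau)}.
$$
The velocity of this flow is $u+(\eta/\tau)\sum_j\beta_j'(t/\tau)(\phi_t)_*Y_j$, which is $O(\tau)$-close to $u$ in $C^r$.

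Let $\tilde{\mathcal E}$ be the span of its Cauchy–Green tensors $\tilde g_t$. Where $\beta_j(t/\tau)=\pm1$, we have $\tilde g_t=(\psi^j_{\pm\eta})^*g_t$. Extrapolate polynomially to $t=0$ from $2r+5$ such times, chosen as fixed multiples of $\tau$. This shows that $(\psi^j_{\pm\eta})^*g_0$ lies within $O(\tau^{2r+5})$ of $\tilde{\mathcal E}$ in $C^1$. Also $g_0\in\tilde{\mathcal E}$.

Taking the second difference in $\eta$ and dividing by $\eta^2$, we find that the second Lie derivative $\mathcal L_{Y_j}^2g_0$ lies within $O(\tau)$ of $\tilde{\mathcal E}$. In the same way, $\mathcal L_{Y_j}^2(g_0^{-1})$ lies within $O(\tau)$ of the span of the inverse tensors.

*Step 2: the span of the second variations.* Let $\xi,b\in\mathbb Z^d\setminus\{0\}$ be orthogonal, and let $\alpha$ be smooth and real. For $k\in\mathbb N$ define the complex divergence-free field
$$
Y={\rm div}\Big(\frac{\alpha e^{ik\xi\cdot x}}{ik^2|\xi|^2}(b\otimes\xi-\xi\otimes b)\Big)=e^{ik\xi\cdot x}\Big(\frac{\alpha b}{k}+\frac{c(x)}{k^2}\Big),
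$$
where $c$ is smooth and independent of $k$. Then
$$
\mathcal L_Yg_0=e^{ik\xi\cdot x}\big(i\alpha(\xi\otimes b+b\otimes\xi)+O(1/k)\big).
$$
Using $b\cdot\xi=0$, we get
$$
(\mathcal L^2_{{\rm Re}\,Y}+\mathcal L^2_{{\rm Im}\,Y})g_0={\rm Re}\,\mathcal L_{\bar Y}\mathcal L_Yg_0=2\alpha^2|b|^2\,\xi\otimes\xi+O(1/k).
$$
The exponentials cancel, so the last error is $O(1/k)$ in $C^1$. The squares $\alpha^2$ span $C^\infty(\mathbb T^d)$, and the matrices $\xi\otimes\xi$ span $S$. The second variations of $g_0$ therefore span a dense subspace of $C^1(\mathbb T^d;S)$.

For the inverse metric take $Y_1=b\cos(\xi\cdot x)$ and $Y_2=b\sin(\xi\cdot x)$. Their flows are $x+\eta Y_j(x)$, and direct computation gives
$$
(\mathcal L_{Y_1}^2+\mathcal L_{Y_2}^2)(g_0^{-1})=2|\xi|^2\,b\otimes b .
$$
These constant matrices span $S$. By Step 1, applied with arbitrary $r$ and suitable finite families $Y_j$, both conditions are dense. ∎

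## References

1. G. Antonelli, E. Le Donne, *Polynomial and horizontally polynomial functions on Lie groups*, Ann. Mat. Pura Appl. 201 (2022).
2. G. Birkhoff, *Linear transformations with invariant cones*, Amer. Math. Monthly 74 (1967).
3. M. Branicki, K. Uda, *Lagrangian uncertainty quantification and information inequalities for stochastic flows*, arXiv:1905.08707.
4. M. Branicki, K. Uda, *Path-based divergence rates and Lagrangian uncertainty in stochastic flows*, SIAM J. Appl. Dyn. Syst. 22 (2023).
5. M. Branicki, S. Wiggins, *Finite-time Lagrangian transport analysis: stable and unstable manifolds of hyperbolic trajectories and finite-time Lyapunov exponents*, arXiv:0908.1129.
6. E. Bierstone, P. Milman, *Semianalytic and subanalytic sets*, Publ. Math. IHÉS 67 (1988).
7. L. van den Dries, C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J. 84 (1996); *On the real exponential field with restricted analytic functions*, Israel J. Math. 85 (1994).
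8. J. Franks, *Anosov diffeomorphisms*, Proc. Sympos. Pure Math. 14 (1970).
9. G. Haller, T. Sapsis, *Lagrangian coherent structures and the smallest finite-time Lyapunov exponent*, Chaos 21 (2011).
10. D. Karrasch, M. Farazmand, G. Haller, *Attraction-based computation of hyperbolic Lagrangian coherent structures*, arXiv:1405.4727.
11. A. Katok, *Lyapunov exponents, entropy and periodic orbits for diffeomorphisms*, Publ. Math. IHÉS 51 (1980).
12. J. Nash, *$C^1$ isometric imbeddings*, Ann. of Math. 60 (1954).
13. S. Newhouse, *On codimension one Anosov diffeomorphisms*, Amer. J. Math. 92 (1970).
14. P. Nolan, M. Serra, S. Ross, *Finite-time Lyapunov exponents in the instantaneous limit and material transport*, arXiv:1904.06817.
15. S. Shadden, F. Lekien, J. Marsden, *Definition and properties of Lagrangian coherent structures from finite-time Lyapunov exponents in two-dimensional aperiodic flows*, Physica D 212 (2005).
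16. F. Takens, *Detecting strange attractors in turbulence*, Lecture Notes in Math. 898 (1981).
17. J.-L. Thiffeault, A. Boozer, *Geometrical constraints on finite-time Lyapunov exponents in two and three dimensions*, arXiv:nlin/0009017.
18. O. Titaud, J.-M. Brankart, J. Verron, *On the use of finite-time Lyapunov exponents and vectors for direct assimilation of tracer images into ocean models*, Tellus A 63 (2011).
19. Y. Yomdin, G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Math. 1834 (2004).
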